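# The Price of Superposition for Convex Structures under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for superposition-structured, or "dirty", models are assembled from one term per component. This suggests that a dirty model is about as hard as its hardest clean component. We determine how badly that can fail in fixed-design regression with prediction loss and a fixed number, at least two, of compact convex components. The noise is i.i.d. with a known symmetric unimodal density proportional to $e^{-\psi}$, subject to mild regularity conditions.

If each component has minimax risk at most $k\ge1$, the largest possible minimax risk of the superposition is of order $h^2$, where $h^2\psi(h)=k^2$. For large $k$ this is $k$ for Gaussian noise, $k^{4/3}$ for Laplace or logistic noise, and $k^2/\log k$ for Student noise with more than two degrees of freedom. The lower bound applies to every estimator. It is attained by a sparse plus group-sparse regression that satisfies the restricted eigenvalue and structural incoherence conditions of Yang and Ravikumar. The matching upper bound is dimension-free and needs no incoherence.

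## 1 Introduction

For a parameter with a single structure, such as sparsity, group sparsity or low rank, there is a general theory of high-dimensional regularized estimation [11]. Often no single structure fits, while a sum of several does. Agarwal et al. [1] study noisy sums of a low-rank matrix and a second structured matrix, and McCoy and Tropp [10] study the separation of randomly oriented structures. Yang and Ravikumar [18] treat any number of components and any convex loss. Under restricted strong convexity and *structural incoherence*, they bound the error for an exactly structured sum by a multiple of $\max_\alpha\lambda_\alpha\Psi_\alpha$. Here $\lambda_\alpha$ is a regularization penalty, $\Psi_\alpha$ is a compatibility constant, and their product is the rate that [11] gives for component $\alpha$ alone. Gu and Banerjee [7] obtain bounds of a similar shape from the Gaussian widths of the component error cones.

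The per-component terms in these results are only upper bounds on the difficulty of the clean problems. The strongest improvement of the same form would replace each by the *minimax risk* of the clean problem. Is such an improvement possible, with any estimator? If not, how much harder than its components can a dirty model be?

We answer both questions for a fixed number of compact convex components in fixed-design regression, under the noise conditions of Section 2. Within this class of noise laws, the improvement is impossible unless the noise is sub-Gaussian. For example, under logistic noise, whose negative log-likelihood is smooth and convex, two clean models of risk $k$ can have a superposition of risk of order $k^{4/3}$. This happens under the incoherence condition of [18]. Conversely, no pair of compact convex structures does worse, however coherent they are. The worst-case price of superposition is therefore set by the tail of the noise.

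The closest earlier results concern one structure at a time. Neykov [12], see also [15], characterizes the Gaussian minimax risk over a convex set by local entropy, with an upper bound that extends to sub-Gaussian noise. Heavy tails have recently been treated for constrained means with repeated observations [13] and for regression with random covariates [8]. With one observation per coordinate, heavier tails make sparse vectors harder to estimate [3, 5], and our lower bound starts from that effect. We are not aware of an earlier separation between clean and dirty minimax risks for convex components. Nor do we know of a sharp dimension-free comparison of Gaussian and heavier-tailed risks over all convex sets, which our upper bound also provides.

## 2 Problem Setup

We observe
$$Y=X\theta^*+w\in\mathbb R^n,\qquad \theta^*=\sum_{\alpha=1}^M\theta^*_\alpha,\qquad \theta^*_\alpha\in\Theta_\alpha, \tag{1}$$
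where the design $X$ and the classes $\Theta_\alpha$ are known. Write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $x_H$ for the vector $x$ with its coordinates outside $H$ set to zero. For $K\subseteq\mathbb R^n$, let
$$\mathfrak M(K):=\inf_{\widehat\mu}\ \sup_{\mu\in K}\ \mathbb E\|\widehat\mu(\mu+w)-\mu\|^2 .$$
With $K_\alpha:=X\Theta_\alpha$, the clean minimax prediction risks are $\mathfrak M(K_\alpha)$ and the dirty one is $\mathfrak M(\sum_\alpha K_\alpha)$. We do not divide risks by $n$. The *price of superposition* is
$$\mathcal P_M(k):=\sup\Big\{\mathfrak M\Big(\sum_{\alpha=1}^M K_\alpha\Big)\ :\ n\ge1,\ K_\alpha\subset\mathbb R^n\text{ nonempty, compact and convex},\ \mathfrak M(K_\alpha)\le k\Big\}.$$

The coordinates of $w$ are i.i.d. with a known density $f(x)=f(0)e^{-\psi(x)}$. We assume the following throughout.

**(N1)** $\psi$ is even and continuous. On $(0,\infty)$, $\psi(x)$ is nondecreasing and $\psi(x)/x^2$ is nonincreasing.

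**(N2)** For some $J<\infty$, $\mathbb E[\psi(w_1+u)-\psi(w_1)]\le Ju^2$ for all $u\in\mathbb R$.

**(N3)** $\mathbb E|w_1|^{2+\eta}<\infty$ for some $\eta>0$.

Condition (N2) bounds the Kullback–Leibler divergence between two shifts of the noise. By Taylor's theorem and symmetry, it holds whenever $\psi$ is twice continuously differentiable with $\psi''\le 2J$. The following laws satisfy all three conditions.

**I.** *Exponential tails.* Logistic noise has $\psi(x)=2\log\cosh(x/2)$. Laplace noise has $\psi(x)=|x|$, and the left side of (N2) is then $|u|+e^{-|u|}-1\le u^2/2$.

**II.** *Weibull-type tails.* Here $\psi(x)=(1+x^2)^{\beta/2}-1$ with $0<\beta\le2$. The case $\beta=2$ is Gaussian.

**III.** *Polynomial tails.* Student noise with $\nu>2$ degrees of freedom has $\psi(x)=\frac{\nu+1}{2}\log(1+x^2/\nu)$.

We write $\sigma^2=\mathbb Ew_1^2$. Constants $c,C>0$, with or without subscripts, depend only on $f$.

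By (N1) and integrability of $f$, the function $\psi$ is positive on $(0,\infty)$ and tends to infinity. So for $t>0$ we may define
$$h(t):=\text{the positive solution of }\ h^2\psi(h)=t^2,\qquad \Phi(t):=h(t)^2. \tag{2}$$
For $b\ge1$ we have $\psi(x)\le\psi(bx)\le b^2\psi(x)$, and hence
$$b\,\Phi(t)\le\Phi(bt)\le b^2\,\Phi(t). \tag{3}$$

## 3 Minimax Bounds for Convex Superpositions

**Theorem 1.** *Suppose (N1)–(N3) hold. For all $k\ge1$ and $M\ge2$,*
$$c\,\big\{M^2k+\Phi(Mk)\big\}\ \le\ \mathcal P_M(k)\ \le\ C\,\big\{M^2k+\Phi(M^{3/2}k)\big\}.$$
*In particular, for each fixed $M\ge2$, $\mathcal P_M(k)\asymp\Phi(k)$ uniformly over $k\ge1$.*

**Remarks: (R1)** The upper bound assumes nothing about the design, the dimension, or the relative position of the components. The lower bound for two components persists under the conditions of [18], by Theorem 2 below. This is consistent with their theorem. It shows that their per-component terms cannot in general be replaced by clean minimax risks.

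**(R2)** The dependence on $k$ is sharp up to constants. When $M$ also grows, the two bounds match for sub-Gaussian noise. For heavier tails they differ by a factor of at most $CM$, by (3), and we do not close this gap.

**(R3)** The theorem is information-theoretic. We make no claim that the estimator behind the upper bound can be computed efficiently.

**Corollary 1.** *Suppose (N1)–(N3) hold and fix $M\ge2$. Then $\mathcal P_M(k)=O(k)$ as $k\to\infty$ if and only if the noise is sub-Gaussian. For the laws of Section 2 and $k\ge2$:*

| Noise | Order of $\mathcal P_M(k)$ |
|---|---|
| Laplace or logistic | $k^{4/3}$ |
| Weibull-type, $0<\beta\le2$ | $k^{4/(2+\beta)}$ |
| Student, $\nu>2$ | $k^2/\log k$ |

The next two sections develop the lower and upper bounds. All proofs are in the appendices.

## 4 Lower Bounds for Linear Regression

The example is an instance of the sparse plus group-sparse model of [18, Section 4.2]. Split $\mathbb R^{d+N}$ into one group of $d$ coordinates and $N$ remaining coordinates. The component parameter spaces are
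$$\Omega_g=\{(y,0):y\in\mathbb R^d\},\qquad \Omega_s=\{(0,x):x\in\mathbb R^N\},$$
with the decomposable regularizers $\|y\|$ and $\|x\|_1$.

### 4.1 A Structurally Incoherent Design

For a matrix $A\in\mathbb R^{d\times N}$, consider the invertible design
$$X=\begin{pmatrix}I_d&A/6\\0&I_N\end{pmatrix}. \tag{4}$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. For all $d\ge1$ and $N\ge2$, with $\tau:=C_0\sqrt{(\log N)/d}$, some matrix $A$ satisfies*
$$\|x\|\le2\|Ax\|+\tau\|x\|_1,\qquad \|Ax\|\le2\|x\|+\tau\|x\|_1\qquad\text{for all }x\in\mathbb R^N. \tag{5}$$
*For this $A$, and all $\Delta_g\in\Omega_g$ and $\Delta_s\in\Omega_s$:*

**(D3)** $\|X\Delta_\alpha\|^2\ge\|\Delta_\alpha\|^2$ *for* $\alpha\in\{g,s\}$.

**(D4)** $2|\langle X\Delta_g,X\Delta_s\rangle|\le\frac12\big(\|\Delta_g\|^2+\|\Delta_s\|^2\big)+\frac{\tau^2}{6}\|\Delta_s\|_1^2$.

These are the restricted eigenvalue and structural incoherence conditions of [18] for the normalized design $\sqrt n\,X$, with curvature one. The inequalities (5) are standard, and the first goes back to the width estimates of Kashin and of Garnaev and Gluskin [6].

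### 4.2 Separating the Clean and Dirty Risks

When the group component is absent, the first $d$ observations are compressed measurements of $x$, and $x$ can be estimated from them alone. When it is present, it can cancel those measurements. Only the last $N$ observations then remain, and there a single large entry of $x$ is hidden among the largest noise values.

**Theorem 2.** *Suppose (N1)–(N3) hold. There is $k_0$, depending only on $f$, such that for every $k\ge k_0$ there are a design as in Proposition 1, a Euclidean ball $\Theta_g\subset\Omega_g$ and an $\ell_1$ ball $\Theta_s\subset\Omega_s$ with*
$$\mathfrak M(X\Theta_g)\le k,\qquad \mathfrak M(X\Theta_s)\le k,\qquad \mathfrak M\big(X(\Theta_g+\Theta_s)\big)\ge c\,\Phi(k).$$
*The tolerance term $\frac{\tau^2}{6}\|\Delta_s\|_1^2$ in (D4) is at most $k$ on $\Theta_s-\Theta_s$. The three risk bounds also hold for the parameter loss $\|\widehat\theta-\theta^*\|^2$.*

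The example has dimension $\exp(\Theta(k^{2/3}))$ for Laplace noise, and dimension polynomial in $k$ for Student noise.

For exactly sparse classes, which are not convex, the gap can be larger. Fix $a>0$ with $\mathbb P(|w_1|\le a)\ge3/4$.

**Proposition 2.** *Suppose (N1)–(N3) hold. Let $N\ge2$, $1\le s\le N$ and $d=\lceil8C_0^2s\log N\rceil$, with the design of Proposition 1. Let $\Theta_g=\Omega_g$, and let $\Theta_s$ consist of the $s$-sparse vectors in $\Omega_s$. Each clean risk is at most $Cs\log N$. The dirty risk is at least $s\rho^2/16$ for every $\rho>0$ with $16e^{\psi(\rho+a)}\le\lfloor N/s\rfloor$.*

For large $N$ and $s\le\sqrt N$, this lower bound has order $s\log^2N$ for Laplace noise and $s(N/s)^{2/(\nu+1)}$ for Student noise. In particular, the upper bound of Theorem 1 fails without convexity.

## 5 Upper Bounds for General Convex Structures

Call a set *$\delta$-separated* if its points are at pairwise distances greater than $\delta$. A maximal $\delta$-separated subset is a $\delta$-net. We say that a set $L$ satisfies $\mathrm E(\kappa,\epsilon)$ if, for all $t\ge\delta\ge\epsilon$, every $\delta$-separated subset of $L\cap tB$ has at most $(2t/\delta)^\kappa$ points.

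### 5.1 Local Entropy of a Superposition

A small vector in a superposition may be a sum of large components that nearly cancel, so local nets of the components do not directly give a local net of the sum. Convexity lets us get around this with Ruzsa's covering argument [16], whose metric form appears in [17]. The comparison of local and global entropy is in the spirit of [19].

**Proposition 3.** *Suppose (N2) holds. Let $M\ge1$ and $k\ge1$, and let $K=\sum_{\alpha=1}^MK_\alpha$, where each $K_\alpha$ is compact and convex with $\mathfrak M(K_\alpha)\le k$. Then $K-K$ satisfies $\mathrm E(CMk,\,160M\sqrt k)$.*

### 5.2 Concentrated Directions of a Convex Set

For heavier tails, local entropy does not determine the risk. The difficulty lies in directions concentrated on a few coordinates. The next proposition is the main step of the upper bound. It says that in a convex set, such directions can be detected on far fewer coordinate sets than their entropy suggests.

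**Proposition 4.** *Let $L\subset\mathbb R^n$ be symmetric and convex and satisfy $\mathrm E(\kappa,\epsilon)$. Let $m,s\ge1$ be integers and $r\ge16\epsilon\sqrt m$. Let $\pi$ be a distribution on finitely many points $u\in L\cap rB$, each having a coordinate set $S(u)$ with $|S(u)|\le s$ and $\|u_{S(u)}\|^2\ge r^2/2$. Then some coordinate set $H$ with $|H|\le2^{10}ms$ satisfies*
$$\pi\{u:\|u_H\|\ge2^{-9}r\}\ \ge\ \exp\{-160(1+\kappa/m)\}.$$

Enlarging the coordinate set by a factor $m$ thus divides the entropy by $m$. If no such $H$ existed, signed averages of $m$ samples from $\pi$ would give too many separated points of $L$. The averaging is that of Maurey's empirical method [14], used here to bound entropy from below. The counting is related to arguments for spread families [2].

### 5.3 The Estimator

We use a minimum-distance estimator whose criterion has two parts. Spread-out directions are tested by the median-of-means device [9]. Concentrated directions are tested by Euclidean norms on the sets supplied by Proposition 4. Balancing $m$ against the tail of the noise gives equation (2).

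**Theorem 3.** *Suppose (N1) and (N3) hold. Let $K$ be compact and convex, and suppose $K-K$ satisfies $\mathrm E(\kappa,\epsilon)$ with $\epsilon^2\ge\kappa\ge1$. Then*
$$\mathfrak M(K)\le C\big\{\epsilon^2+\Phi(\epsilon\sqrt\kappa)\big\}.$$

This also has a consequence for clean models.

**Corollary 2.** *Suppose (N1)–(N3) hold and $k\ge1$. Over all dimensions and all compact convex sets $K$ whose minimax risk under standard Gaussian noise is at most $k$, the supremum of $\mathfrak M(K)$ is of order $\Phi(k)$.*

## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

We use the restricted isometry theorem [4]. There is an absolute constant $C_1$ such that, for integers $s_0\ge1$, $N\ge2$ and $d\ge C_1s_0\log N$, some $A\in\mathbb R^{d\times N}$ satisfies $\frac12\|x\|\le\|Ax\|\le\frac32\|x\|$ for all $s_0$-sparse $x$. Put $C_0=4\sqrt{2C_1}$.

If $d<C_1\log N$, then $\tau\ge1$ and $A=0$ satisfies (5). Otherwise take $s_0=\lfloor d/(C_1\log N)\rfloor$, so that $4/\sqrt{s_0}\le\tau$. Write $x=x_0+x_1+\cdots$, where the pieces hold successive groups of $s_0$ coordinates in decreasing order of magnitude. Then $\sum_{l\ge1}\|x_l\|\le\|x\|_1/\sqrt{s_0}$. Consequently
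$$\|Ax\|\le\tfrac32\|x\|+\frac{3\|x\|_1}{2\sqrt{s_0}},\qquad \|x\|\le2\|Ax_0\|+\frac{\|x\|_1}{\sqrt{s_0}}\le2\|Ax\|+\frac{4\|x\|_1}{\sqrt{s_0}},$$
which proves (5).

For $\Delta_g=(y,0)$ and $\Delta_s=(0,x)$, we have $X\Delta_g=(y,0)$ and $X\Delta_s=(Ax/6,x)$. This gives (D3). For (D4),
$$2|\langle X\Delta_g,X\Delta_s\rangle|\le\tfrac23\|y\|\|x\|+\tfrac\tau3\|y\|\|x\|_1\le\tfrac12\|y\|^2+\tfrac13\|x\|^2+\tfrac{\tau^2}{6}\|x\|_1^2.\qquad\square$$

### A.2 A Hidden Spike

The following is a standard truncated second-moment argument.

**Lemma 1.** *Let $\rho>0$ and $N\ge16e^{\psi(\rho+a)}$. With probability $1/2$ let $\mu=0\in\mathbb R^N$, and otherwise let $\mu=\rho e_i$ with $i$ uniform. Every estimator based on $Y=\mu+w$, randomized or not, has $\mathbb E\|\widehat\mu-\mu\|^2\ge\rho^2/16$.*

*Proof.* Let $P_0$ and $P_1$ be the laws of $Y$ given $\mu=0$ and given $\mu\ne0$. Put
$$g(y)=\frac{f(y-\rho)}{f(y)}\mathbf 1\{|y-\rho|\le a\},\qquad \bar g=\frac1N\sum_{i=1}^Ng(Y_i).$$
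Then $dP_1/dP_0\ge\bar g$, and $0\le g\le e^{\psi(\rho+a)}\le N/16$. Under $P_0$, the variable $\bar g$ has mean $p\in[3/4,1]$ and variance at most $1/16$. Hence
$$\int\min(dP_0,dP_1)\ge\mathbb E_0\min(1,\bar g)\ge p-\mathbb E_0|\bar g-p|\ge\tfrac12 .$$
Every test between the two cases therefore errs with prior probability at least $1/4$. When the test $\mathbf 1\{\|\widehat\mu\|>\rho/2\}$ errs, the squared loss is at least $\rho^2/4$. $\square$

### A.3 Proof of Theorem 2 and the Lower Bound in Theorem 1

We give the construction for every $M\ge2$. Theorem 2 is the case $M=2$.

*The clean models.* Let $Y'$ and $w'$ be the first $d$ coordinates of $Y$ and $w$. On $\Omega_g$, the estimator $(Y',0)$ has risk $\sigma^2d$.

On $\Theta_s=\{(0,x):\|x\|_1\le\rho\}$, let $\widehat x$ minimize $\|Y'-Ax/6\|$, and put $e=\widehat x-x^*$. Comparing with $x^*$ gives $\|Ae\|\le12\|w'\|$. By (5), $\|e\|\le24\|w'\|+2\tau\rho$. So the prediction risk satisfies
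$$\mathbb E\big[\|Ae\|^2/36+\|e\|^2\big]\le1156\sigma^2d+8\tau^2\rho^2\le C_2\Big(d+\frac{\rho^2\log N}{d}\Big), \tag{6}$$
where $C_2=\max\{1156\sigma^2,8C_0^2,1\}$.

*The parameters.* Let $k\ge k_0:=4C_2$, and set
$$h=h(Mk),\qquad N=\big\lceil16e^{\psi(h+a)}\big\rceil,\qquad d=\lfloor k/(2C_2)\rfloor\ge k/(4C_2).$$
Since $h\ge h(1)$, condition (N1) gives $\psi(h+a)\le(1+a/h(1))^2\psi(h)$ and $\psi(h)\ge\psi(h(1))>0$. Thus
$$\log N\le C_3\psi(h) \tag{7}$$
for a constant $C_3\ge1$. Put $c_1=(8C_2^2C_3)^{-1/2}$ and $\rho=c_1h/M$.

Because $h^2\psi(h)=M^2k^2$, each of the two terms on the right of (6) is at most $k/2$. Both clean risks are therefore at most $k$. The tolerance term on $\Theta_s-\Theta_s$ is at most $\frac23\tau^2\rho^2\le k$.

*The dirty model.* Let $\Theta_g$ be the centered ball of radius $h(1+\max_i\|Ae_i\|)$ in $\Omega_g$. Superpose it with $M-1$ copies of $\Theta_s$, and put $\rho'=(M-1)\rho\in[c_1h/2,\,h]$. The superposition contains $0$ and each vector $(-\rho'Ae_i/6,\ \rho'e_i)$, whose image under $X$ is $(0,\rho'e_i)$.

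Under all these parameters, $Y'$ is pure noise, independent of the last $N$ observations. Lemma 1, applied to those $N$ coordinates, bounds the risk below by
$$\rho'^2/16\ge c_1^2\,\Phi(Mk)/64 .$$
The last $N$ coordinates of $\theta$ and $X\theta$ agree, so this lower bound also holds for parameter loss. The clean upper bounds transfer to parameter loss by (D3). This proves Theorem 2, and shows $\mathcal P_M(k)\ge c\,\Phi(Mk)$ for $k\ge k_0$.

*The term $M^2k$.* Take every $K_\alpha=\sqrt k\,B\subset\mathbb R^N$. The zero estimator gives $\mathfrak M(K_\alpha)\le k$. For large $N$, Lemma 1 with $\rho=M\sqrt k$ gives $\mathcal P_M(k)\ge M^2k/16$. For $1\le k\le k_0$ this term suffices, since $\Phi(Mk)\le M^2\Phi(k_0)$ by (3). $\square$

### A.4 Proof of Proposition 2

The group component again has risk at most $\sigma^2d$. For the sparse component, minimize $\|Y'-Ax/6\|$ over $s$-sparse $x$. As before, $\|Ae\|\le12\|w'\|$. Since $e$ is $2s$-sparse and $\tau\le1/\sqrt{8s}$, we have $\tau\|e\|_1\le\|e\|/2$. Then (5) gives $\|e\|\le48\|w'\|$, so the risk is at most $Cd$.

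The image of the dirty class contains $(0,x)$ for every $s$-sparse $x$. Choose $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates, and place independent copies of the prior of Lemma 1 on them. For each block, all other observations are independent of its parameter and data. Each block therefore contributes at least $\rho^2/16$ to the Bayes risk. $\square$

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Proposition 3

*One component.* Put $\epsilon_0=4\sqrt k$. Let $P\subset K_\alpha$ be $\epsilon_0$-separated and contained in a ball of radius $5\epsilon_0$. Round an estimator of risk at most $2k$ to the nearest point of $P$. By Markov's inequality, this identifies any true mean in $P$ with probability at least $1/2$.

By (N2), the divergence from the law at any point of $P$ to the law at the center of the ball is at most $25J\epsilon_0^2$. Fano's inequality gives
$$\log|P|\le2(25J\epsilon_0^2+\log2)\le C_4k .$$
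Let $Q$ be a maximal $5\epsilon_0$-separated subset of $K_\alpha$. Since $Q$ is a $5\epsilon_0$-net, every $\epsilon_0$-separated subset of $K_\alpha$ has at most $e^{C_4k}|Q|$ points.

Consider sets $Z\subset K_\alpha$ for which the points $\frac45z+\frac15q$, indexed by $(z,q)\in Z\times Q$, are at pairwise distances greater than $\epsilon_0$. Every singleton qualifies. The points lie in $K_\alpha$ by convexity, so $|Z|\le e^{C_4k}$.

Take a maximal such set $Z_\alpha$. For every $x\in K_\alpha$ there are then $z\in Z_\alpha$ and $q,q'\in Q$ with $\|\frac45(x-z)+\frac15(q-q')\|\le\epsilon_0$. With $L_\alpha=K_\alpha-K_\alpha$, this gives $K_\alpha\subset Z_\alpha+\frac14L_\alpha+5\sqrt k\,B$. Taking differences,
$$L_\alpha\subset(Z_\alpha-Z_\alpha)+\tfrac12L_\alpha+10\sqrt k\,B .$$

*The sum.* Let $L=K-K=\sum_\alpha L_\alpha$. Adding these inclusions gives $L\subset W+\frac12L+10M\sqrt k\,B$, with $|W|\le e^{2C_4Mk}$. Iterating $i$ times,
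$$L\subset W_i+2^{-i}L+20M\sqrt k\,B,\qquad |W_i|\le|W|^i. \tag{8}$$

*Localization.* Let $t\ge\delta\ge160M\sqrt k$, and let $P\subset L\cap tB$ be $\delta$-separated. Let $R$ be a maximal $3t$-separated subset of $L$. Then $P+R\subset2L$ has $|P||R|$ points and is $\delta$-separated. Since $L\subset R+3tB$, inclusion (8) gives
$$2L\subset2W_i+2^{1-i}R+\big(6t2^{-i}+40M\sqrt k\big)B .$$
Take $i=\lceil\log_2(24t/\delta)\rceil\le6\log_2(2t/\delta)$. The radius is then at most $\delta/2$, so each of these balls contains at most one point of $P+R$. Hence $|P||R|\le|W|^i|R|$, and $|P|\le(2t/\delta)^{CMk}$. $\square$

### B.2 Proof of Proposition 4

Let $q$ be the maximum of $\pi\{\|u_H\|\ge2^{-9}r\}$ over $|H|\le2^{10}ms$. We may assume $q\le1/2$.

Draw $u_1,\dots,u_m$ independently from $\pi$, along with independent uniform signs $\xi_1,\dots,\xi_m$. Set
$$y=\sum_{i=1}^m\xi_iu_i,\qquad T_i=S(u_i)\setminus\bigcup_{l<i}S(u_l),\qquad v_i=\frac{(u_i)_{T_i}}{\|(u_i)_{T_i}\|},$$
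with $v_i=0$ if the denominator vanishes. The sets $T_i$ are disjoint, and $y/m\in L$.

*Many summands are visible in $y$.* Call $i$ *good* if $\|(u_i)_{T_i}\|\ge r/2$ and $|\langle v_i,y\rangle|\ge r/2$.

The set $\bigcup_{l<i}S(u_l)$ has at most $ms$ elements and is independent of $u_i$. With probability at least $1-q\ge1/2$, the norm of $u_i$ on this set is less than $2^{-9}r$, which implies the first requirement. Next,
$$\xi_i\langle v_i,y\rangle=\|(u_i)_{T_i}\|+\xi_i\sum_{l\ne i}\xi_l\langle v_i,u_l\rangle .$$
Given $u_1,\dots,u_m$, the last term is symmetric, so it is nonnegative with probability at least $1/2$. Each index is therefore good with probability at least $1/4$. It follows that at least $m/8$ indices are good with probability at least $1/7$.

Also $\mathbb E\|y\|^2\le mr^2$. Let $\mathcal E$ be the event that at least $m/8$ indices are good and $\|y\|\le4r\sqrt m$. By Markov's inequality, $\mathbb P(\mathcal E)\ge\frac17-\frac1{16}>\frac1{13}$.

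*They remain visible after rounding.* Apply $\mathrm E(\kappa,\epsilon)$ with $t=4r/\sqrt m$ and $\delta=r/(16\sqrt m)\ge\epsilon$, and multiply the resulting net by $m$. This gives a deterministic set $\mathcal Z\subset4r\sqrt m\,B$ with $|\mathcal Z|\le128^\kappa\le e^{5\kappa}$. On $\mathcal E$, some $z\in\mathcal Z$ satisfies $\|y-z\|\le r\sqrt m/16$.

For each $z\in\mathcal Z$, define
$$H(z)=\big\{l:|z_l|>r/(8\sqrt s)\big\},\qquad\text{so that}\quad|H(z)|\le2^{10}ms .$$
Work on $\mathcal E$ with the point $z$ just described. Since the $T_i$ are disjoint, at most $m/16$ indices have $|\langle v_i,y-z\rangle|>r/4$, and at most $m/64$ have $\|z_{T_i}\|>32r$. At least $m/32$ good indices have neither property. For each of them, using $|T_i|\le s$,
$$\frac r4\le|\langle v_i,z\rangle|\le\|(v_i)_{H(z)}\|\,\|z_{T_i}\|+\|z_{T_i\setminus H(z)}\|\le32r\,\|(v_i)_{H(z)}\|+\frac r8 .$$
Thus $\|(v_i)_{H(z)}\|\ge2^{-8}$, and so $\|(u_i)_{H(z)}\|\ge2^{-9}r$.

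*Counting.* For a fixed $z$, the $m$ events $\{\|(u_i)_{H(z)}\|\ge2^{-9}r\}$ are independent, each with probability at most $q$. A union bound over $z$ and over sets of indices gives
$$\tfrac1{13}\le e^{5\kappa}\,2^m\,q^{m/32}.$$
Therefore $\log(1/q)\le160\kappa/m+32\log26\le160(1+\kappa/m)$. $\square$

### B.3 Proof of Theorem 3

*Step 1: parameters.* Since $f$ is nonincreasing on $(0,\infty)$, we have $f(x)x^{3+\eta}\le(3+\eta)\mathbb E|w_1|^{2+\eta}$ for $x>0$. Choose $c_2>0$ with $(3+\eta)(1-c_2)>3$. Then
$$V:=\mathbb E\big[w_1^2e^{c_2\psi(w_1)}\big]=f(0)^{c_2}\int x^2f(x)^{1-c_2}\,dx<\infty .$$
Fix a constant $h_1$ with $c_2\psi(h_1)\ge320$. Put $h_0=h(\epsilon\sqrt\kappa)$ and $\bar h=\max\{h_0,h_1\}$, and set
$$m=\Big\lceil\frac{320\kappa}{c_2\psi(\bar h)}\Big\rceil,\quad j=160\Big(1+\frac\kappa m\Big),\quad r=2^{10}\epsilon\sqrt m,\quad b=12\lceil\kappa\rceil,\quad D=2^{12}mb .$$
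Then $j\le c_2\psi(\bar h)$. Since $\epsilon^2\kappa/\psi(\bar h)\le h_0^2$, we also have $m\epsilon^2\le\epsilon^2+Ch_0^2$. Together with $\epsilon^2\ge\kappa\ge1$, this gives
$$r^2+b+D+\bar h^2\le C\big\{\epsilon^2+\Phi(\epsilon\sqrt\kappa)\big\}. \tag{9}$$

Let $L=K-K$ and $\Sigma=\{x\in L:\|x\|=r\}$. If $\Sigma$ is empty, then $K$ has diameter less than $r$ and we are done. Otherwise let $\mathcal U$ be a maximal $2^{-10}r$-separated subset of $\Sigma$. By $\mathrm E(\kappa,\epsilon)$, we have $|\mathcal U|\le2^{11\kappa}\le2^b$.

For $u\in\mathcal U$, put $S(u)=\{i:u_i^2>r^2/(4b)\}$, so that $|S(u)|\le4b$. Call $u$ *spiky* if $\|u_{S(u)}\|^2\ge r^2/2$, and *flat* otherwise. If either kind is absent, the corresponding function below is taken to be zero.

*Step 2: flat directions.* Let $u$ be flat. Group coordinates outside $S(u)$ greedily, closing a block once the squared norm of $u$ on it reaches $r^2/(4b)$. Each block uses at most $r^2/(2b)$ of a total exceeding $r^2/2$, so we can form $b$ blocks. Let $v_{u,1},\dots,v_{u,b}$ be the normalized restrictions of $u$ to them. These have disjoint supports, and $\langle v_{u,l},u\rangle\ge r/(2\sqrt b)$.

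Let $F_u(x)$ be $\sqrt b$ times the $(b/4)$-th largest of the numbers $|\langle v_{u,l},x\rangle|$, and let $F=\max_{u\text{ flat}}F_u$.

Suppose $\|x-u\|\le2^{-10}r$ and $x=x'-x''$. Each of the three conditions
$$|\langle v_{u,l},x-u\rangle|>\frac{r}{4\sqrt b},\qquad |\langle v_{u,l},x'\rangle|>\frac{F_u(x')}{\sqrt b},\qquad |\langle v_{u,l},x''\rangle|>\frac{F_u(x'')}{\sqrt b}$$
holds for fewer than $b/4$ indices, the first by Bessel's inequality. An index satisfying none of them shows that
$$F(x')+F(x'')\ge r/4 . \tag{10}$$

For fixed $u$, the variables $\langle v_{u,l},w\rangle$ are independent, with mean zero and variance $\sigma^2$. Chebyshev's inequality and a union bound give
$$\mathbb P\{F(w)>t\sqrt b\}\le2^b\cdot2^b(\sigma^2/t^2)^{b/4}=(256\sigma^2/t^2)^{b/4}.$$
Since $b\ge12$, integration yields
$$\mathbb EF(w)^2\le512\sigma^2b . \tag{11}$$

*Step 3: spiky directions.* Proposition 4 with $s=4b$ applies to every distribution on the spiky points. By the minimax theorem for finite games, there is a distribution $\omega$ on coordinate sets of size at most $D$ such that
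$$\omega\{H:\|u_H\|\ge2^{-9}r\}\ge e^{-j}\qquad\text{for every spiky }u. \tag{12}$$
Define the seminorm
$$G(x)=\sup_{\omega'}\big(\mathbb E_{H\sim\omega'}\|x_H\|^2\big)^{1/2},$$
where the supremum is over probability distributions $\omega'\le e^j\omega$. Conditioning $\omega$ on the event in (12) gives such a distribution, so $G(u)\ge2^{-9}r$ for every spiky $u$. Also $G\le\|\cdot\|$. Hence, if $u$ is spiky, $\|x-u\|\le2^{-10}r$ and $x=x'-x''$, then
$$G(x')+G(x'')\ge G(x)\ge2^{-10}r . \tag{13}$$

To bound $G(w)$, write $\|w_H\|^2=U_H+U'_H$, where $U_H$ collects the terms with $|w_i|\le\bar h$. Put $\lambda=c_2\psi(\bar h)/\bar h^2$. For $|t|\le\bar h$, condition (N1) gives $\lambda t^2\le c_2\psi(t)$, and hence
$$e^{\lambda t^2}\le1+\lambda t^2e^{\lambda t^2}\le1+\lambda t^2e^{c_2\psi(t)}.$$
By independence, $\mathbb Ee^{\lambda U_H}\le e^{\lambda VD}$ whenever $|H|\le D$. For such $H$ we also have $\mathbb EU'_H\le VDe^{-c_2\psi(\bar h)}$.

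Jensen's inequality and $\omega'\le e^j\omega$ give, for every value of $w$,
$$G(w)^2\le\frac1\lambda\Big(j+\log\mathbb E_{H\sim\omega}e^{\lambda U_H}\Big)+e^j\,\mathbb E_{H\sim\omega}U'_H .$$
Take expectations over $w$, and use Jensen's inequality again together with $j\le c_2\psi(\bar h)$. This gives
$$\mathbb EG(w)^2\le\bar h^2+2VD . \tag{14}$$

*Step 4: the estimator.* The function $T=\max\{F,G\}$ is continuous and positively homogeneous. Let $\widehat\mu$ be the lexicographically smallest minimizer of $T(Y-\mu)$ over $\mu\in K$. If $\mu^*\in K$ is the true mean, then $T(Y-\widehat\mu)\le T(w)$, and
$$\Delta:=\widehat\mu-\mu^*=w-(Y-\widehat\mu)\in L .$$
Suppose $\|\Delta\|\ge r$. By convexity, $x=r\Delta/\|\Delta\|$ lies in $\Sigma$, so it is within $2^{-10}r$ of some $u\in\mathcal U$. Apply (10) or (13) with $x'=rw/\|\Delta\|$ and $x''=r(Y-\widehat\mu)/\|\Delta\|$. In either case,
$$\|\Delta\|\le2^{10}\{T(w)+T(Y-\widehat\mu)\}\le2^{11}T(w).$$
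Thus $\mathbb E\|\Delta\|^2\le r^2+2^{22}\,\mathbb ET(w)^2$ for every $\mu^*\in K$. The bounds (9), (11) and (14) complete the proof. $\square$

### B.4 Proof of the Upper Bound in Theorem 1

Let $K=\sum_\alpha K_\alpha$. By Proposition 3, $K-K$ satisfies $\mathrm E(\kappa,\epsilon)$ with $\kappa=C_5Mk$ and $\epsilon=C_6M\sqrt k$. We may take $C_5\ge1$ and $C_6\ge\sqrt{C_5}$, so that $\epsilon^2\ge\kappa\ge1$. Theorem 3 and (3) then give
$$\mathfrak M(K)\le C\{M^2k+\Phi(M^{3/2}k)\}.$$
The statement for fixed $M$ follows because (3) gives $k\le\Phi(k)/\Phi(1)$ and $\Phi(M^{3/2}k)\le M^3\Phi(k)$. $\square$

## Appendix C: Proofs of the Corollaries

*Corollary 1.* With $h=h(k)$, we have $\Phi(k)/k=(\psi(h)/h^2)^{-1/2}$. This stays bounded as $k\to\infty$ exactly when $\gamma:=\lim_{x\to\infty}\psi(x)/x^2$ is positive. If $\gamma>0$, then $\psi(x)\ge\gamma x^2$ and the noise is sub-Gaussian. If $\gamma=0$, then $\mathbb Ee^{\lambda w_1^2}=\infty$ for every $\lambda>0$, so it is not. The table follows by solving (2) with $\psi(h)\asymp h$, $h^\beta$ and $\log h$ as $h\to\infty$. $\square$

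*Corollary 2.* For the upper bound, apply Proposition 3 with $M=1$ and standard Gaussian noise. Its conclusion is purely geometric, so Theorem 3 then applies with the density $f$, as in Appendix B.4.

For the lower bound, put $h=h(k)$ and $N=\lceil16e^{\psi(h+a)}\rceil$, so that (7) holds. Let $K\subset\mathbb R^N$ be the $\ell_1$ ball of radius $\rho=ch$, with $c\le1$. The error $\Delta$ of Euclidean projection onto $K$ satisfies $\|\Delta\|^2\le\langle w,\Delta\rangle\le2\rho\|w\|_\infty$. The Gaussian risk is therefore at most $2\rho\sqrt{2\log(2N)}$, which by (7) is at most $k$ for small enough $c$. Under $f$, Lemma 1 gives $\mathfrak M(K)\ge c^2\Phi(k)/16$. $\square$
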